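# MINIMAX RATES FOR REPRODUCING THE INFINITE-SAMPLE *k* NEAREST NEIGHBOR CLASSIFIER AT A POINT

Claude

*Autonomous unpublished manuscript*

In the infinite-sample limit, the $k$ nearest neighbors of a point in $\mathbb R^n$ carry independent labels drawn from the posterior distribution at that point. The accuracy, in total variation, with which an arbitrary algorithm can produce such labels from $m$ examples is examined. Labels may be classes or $d$-dimensional vectors. For posteriors of Hölder smoothness $s$ that are bounded away from zero, and feature densities bounded below near the point, the minimax error is found for all $k\le m$. The result is sharp up to constants for a fixed number of classes, for fixed $k$, or for $s\le2$, and up to a power of $\log m$ otherwise. For a fixed number of classes the error is of order $\min\{1,\sqrt k\,(k/m)^{s/n}\}$. If posteriors may vanish, $k$ is fixed and $s>2$, the nearest neighbor rate $m^{-2/n}$ is optimal precisely when $(s-2)(n-4)\le 2d+4$. If the number of classes is unrestricted, $k=1$, the posteriors have three bounded derivatives and the feature density is smooth and known, a weighted Euclidean nearest neighbor rule attains the exact minimax constant.

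## 1. Introduction

The $k$ nearest neighbor classifier treats the labels found near a point as though they had been observed at the point itself. With an infinite reference sample this is correct, and it leads to the risk $R_\infty$ of Cover and Hart [3]. For a sample of size $m$ in $\mathbb R^n$, Snapp and Venkatesh [12] showed that the risk of a smooth problem has an expansion

$$R_m\sim R_\infty+\sum_{j\ge2}c_jm^{-j/n}.\tag{1}$$

Additional smoothness does not remove the term $m^{-2/n}$, which they interpreted as the curse of dimensionality. They also showed that the exponent of a weighted $L^p$-metric enters $c_2$ through a factor that is smallest in the Euclidean case.

These are statements about one algorithm. Here we ask how closely *any* algorithm can reproduce the infinite-sample classifier. Equivalently, how many observations at a given point are $m$ scattered observations worth?

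Our results are as follows. Let the labels be finitely many classes ($d=0$) or points of $[0,1]^d$. Suppose that the posterior density has smoothness $s>2$ and is bounded away from zero, and that the feature density is bounded below near the test point. Then the least worst-case error with which $k$ independent posterior labels can be generated is of order

$$\min\{1,\sqrt k\,h^2H^{s-2}\},\qquad h=\Big(\frac km\Big)^{1/n},\quad H=\max\Big\{h,\Big(\frac{h^2}{m}\Big)^{1/(n+d+2)}\Big\}.\tag{2}$$

The upper bound carries a logarithmic factor when $d\ge1$ and $k$ grows. For classes and fixed $k$, (2) is $m^{-s/n}$, so every term of (1) with $j<s$ can be eliminated at such a point.

Two further theorems identify settings in which the conclusions of [12] extend to all algorithms. If posteriors may vanish and $k$ is fixed, the exponent $2/n$ cannot be improved in dimensions $n\le4$, however smooth the problem. If the number of classes is unrestricted, it cannot be improved in any dimension. In the latter case, for $k=1$ and a known smooth feature density, a weighted Euclidean nearest neighbor rule is asymptotically minimax, constant included.

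The closest earlier result is the bound $O(\sqrt k\,h^2)$ on the Hellinger distance between the labels of the $k$ nearest neighbors and an independent posterior sample, for smooth joint densities [5, Chapter 3]. Samworth [10] obtained faster classification rates from negative weights, which yield a score but not a sample. Cui and Liu [4] obtained high-order accuracy for the law of a generated sample, averaged over the data, in a different model with a known likelihood and an unknown prior. That generating data can be easier than estimating its law is also the theme of sample amplification [1]. We know of no earlier determination of the rates given here.

Section 2 defines the error criterion and Section 3 relates it to the risk. Section 4 states the theorems, Section 5 compares the exponents and Section 6 lists open questions. Lemmas appear in Appendix A and the proofs in Appendices B and C.

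## 2. The infinite-sample classifier

The label space $\mathbb L$ is either $\{1,\dots,C\}$ with $C\ge2$, in which case we put $d=0$, or $[0,1]^d$ with $d\ge1$. Let $\lambda$ be the uniform probability measure on $\mathbb L$. A *problem* consists of a feature density $f$ on $\mathbb R^n$ and a posterior density $p(y\mid\mathbf x)$ with respect to $\lambda$. The reference sample consists of $m$ independent examples $(\mathbf X^i,L^i)$.

We place the test point at the origin, and write $p_*(y)=p(y\mid\mathbf 0)$ and $P_*$ for the corresponding law. The infinite-sample $k$ nearest neighbor classifier bases its decision on $k$ labels with law $P_*^{\otimes k}$.

A *sampler* is any randomized algorithm that maps the reference sample to $k$ labels. Its *error* is the total variation distance $\sup_E|\mathbb P\{\text{output}\in E\}-P_*^{\otimes k}(E)|$. As in the definition of $R_m$, the probability includes the randomness of the reference sample. For a family $\mathscr F$ of problems, put

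$$\Delta(m,k;\mathscr F)=\inf_{\text{samplers}}\ \sup_{\mathscr F}\ \text{error}.$$

This is Le Cam's deficiency [8] of $m$ scattered observations relative to $k$ observations at the test point.

## 3. The finite-sample risk

Apply any decision rule, such as a majority vote with any tie-breaking procedure, to the output of a sampler. For costs in $[0,1]$, its conditional risk at the test point satisfies

$$|R_m(\mathbf 0)-R_\infty(\mathbf 0)|\le\text{error}.$$

If $k=1$, $d=0$ and the output label is the decision, equality holds for some cost matrix: let the cost be the indicator that the assigned class lies in a suitable set. The inequality applies equally to the level of a test, or the coverage of a prediction set, designed for independent data.

**Example 1** (Nearest neighbors). The simplest sampler returns the labels of the $k$ nearest neighbors. For smooth positive joint densities its error is $O(\sqrt k\,(k/m)^{2/n})$ [5]. For fixed $k$ this is the leading order in (1). It tends to zero if $k=o(m^{4/(n+4)})$.

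**Example 2** (Signed weights). Polynomial interpolation of a bounded number of nearby labels estimates a class probability with bias $O(m^{-s/n})$. Interpolation of degree two or more, however, requires negative weights. The estimate then need not be a probability, and clipping it restores a bias of constant order. A sampler must cancel the bias while keeping all probabilities nonnegative.

## 4. Main results

Let $V_n$ be the volume of the Euclidean unit ball. Fix $s>0$, $M>1$, $0<f_{\min}<1/V_n$ and $0<p_{\min}<1$, and put $r=\lceil s\rceil-1$.

**Conditions.**

**C1.** $f\ge f_{\min}$ on the unit ball.

**C2.** $p$ is the restriction of a nonnegative function on $\mathbb R^{n+d}$ whose partial derivatives up to order $r$ are bounded by $M$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $M$. If $d=0$, this is required for each class.

**C3.** $p\ge p_{\min}$.

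Let $\mathscr F_s^+$ be the family of problems satisfying C1–C3, and $\mathscr F_s$ the family satisfying C1 and C2. No smoothness of $f$ is assumed. With $h$ and $H$ as in (2), define

$$\varepsilon(m,k)=\begin{cases}\sqrt k\,h^s,&s\le2,\\ \sqrt k\,h^2H^{s-2},&s>2.\end{cases}$$

If $d=0$, then $H=h$, so $\varepsilon=\sqrt k\,h^s$ for all $s$.

**Main Theorem.** *There are positive constants $c$ and $K$, depending only on $n$, $\mathbb L$ and the parameters of C1–C3, such that for all $m\ge2$ and $1\le k\le m$,*

$$c\min\{1,\varepsilon(m,k)\}\le\Delta(m,k;\mathscr F_s^+)\le K(\log m)^{6s}\,\varepsilon(m,k).$$

*The logarithmic factor can be omitted if $d=0$ or $s\le2$. It can also be omitted for each fixed $k$, with $K$ then depending on $k$.*

**Remark 1.** For fixed $k$ the deficiency has exact order $m^{-\gamma}$, where

$$\gamma=\frac sn\quad(s\le2),\qquad \gamma=\frac2n+\frac{(s-2)(n+2)}{n(n+d+2)}\quad(s>2).\tag{3}$$

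The first two derivatives are fully usable in every label dimension. Further derivatives are discounted by the factor $(n+2)/(n+d+2)$. The exponent grows without bound in $s$, whereas the exponent $s/(2s+n+d)$ for estimating a function of $n+d$ variables [13] never reaches $1/2$.

**Remark 2.** For $s>2$, solving $\varepsilon=1$ gives $k=m^\beta$, where

$$\beta=\begin{cases}\dfrac{2s}{2s+n},&d\le2s,\\[2mm] \dfrac{2s(n+2)+4d}{(n+4)(n+d)+2n+4s},&d\ge2s.\end{cases}\tag{4}$$

The deficiency tends to zero if $k\le m^{\beta'}$ with $\beta'<\beta$, and is bounded away from zero if $k\ge m^\beta$. In this sense the sample is worth $m^\beta$ observations at the test point. The label dimension does not affect $\beta$ until it exceeds $2s$. As $d\to\infty$, $\beta$ decreases to the nearest neighbor value $4/(n+4)$.

**Remark 3.** The sampler uses the parameters of C1–C3. It draws two candidate labels from examples at distance about $h$, and lets other examples bias the choice between them. A correction for curvature, computed at resolution $H$, changes by about $(h/H)^2/(mH^{n+d})$ when one example is added. The second expression for $H$ in (2) is the finest resolution at which this change still fits within a probability.

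We next remove C3.

**Theorem 2.** *Let $s>2$, let $k$ be fixed, and let $M$ be sufficiently large in terms of $n$, $s$ and $\mathbb L$. Then $\Delta(m,k;\mathscr F_s)$ has exact order $m^{-\gamma_0}$, where*

$$\gamma_0=\max\Big\{\frac2n,\ \frac{s}{2s+n+d-2}\Big\}.$$

*In particular, $m^{-2/n}$ is the minimax rate if and only if $(s-2)(n-4)\le2d+4$.*

Finally, we let the number of classes be arbitrary. Fix a density $f$ that is positive and continuously differentiable near the origin, an integer $N\ge3$, and any norm $\|\cdot\|_*$ on symmetric $n\times n$ matrices. Let $\mathscr G$ consist of the problems with feature density $f$ and any finite number of classes whose posterior probabilities $P_l$ are $N$ times continuously differentiable and satisfy

$$\sup_{\mathbf x}\sum_l|\partial^\alpha P_l(\mathbf x)|\le M\quad(|\alpha|\le N),\qquad\sum_l\|\nabla^2P_l(\mathbf 0)\|_*\le1.$$

Let $G$ be the positive definite matrix of largest determinant with $\|G\|_*\le1$. Define $A$, $\sigma_m$ and $\Sigma_m$ by

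$$A^TA=\frac G{\sqrt[n]{\det G}},\qquad\sigma_m^2=\frac{\Gamma(1+2/n)}{(V_nf(\mathbf 0)m)^{2/n}},\qquad\Sigma_m=\frac{\sigma_m^2}{n}(A^TA)^{-1}.$$

**Theorem 3.** *If $M$ is sufficiently large, then*

$$\Delta(m,1;\mathscr G)=\big(\tfrac14+o(1)\big)\sqrt[n]{\det G}\;\sigma_m^2,\qquad m\to\infty.$$

*This is attained by returning the label of the nearest neighbor of $\mathbf x_m=-\Sigma_m\nabla\log f(\mathbf 0)$ in the metric $\|A(\mathbf x-\mathbf x')\|_2$.*

**Remark 4.** The optimal metric is weighted Euclidean whichever norm is used to measure curvature, and the equation for $A$ has the form found in [12]. If $\nabla f(\mathbf 0)=\mathbf 0$, the optimal sampler is the ordinary nearest neighbor rule in that metric.

## 5. Numerical comparison

Table 1 evaluates the exponents for $s=8$ and $n=12$, one of the dimensions simulated in [12]. The nearest neighbor exponents of Example 1 are $0.167$ for the error and $0.250$ for the number of labels.

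**Table 1.** *Exponents for $n=12$ and $s=8$*

| | $d=0$ | $d=16$ | $d=100$ | $d\to\infty$ |
|---|---|---|---|---|
| One label, positive posterior ($\gamma$) | 0.667 | 0.400 | 0.228 | 0.167 |
| One label, posterior may vanish ($\gamma_0$) | 0.308 | 0.190 | 0.167 | 0.167 |
| Estimating the posterior | 0.286 | 0.182 | 0.063 | 0 |
| Number of labels ($\beta$) | 0.571 | 0.571 | 0.338 | 0.250 |

## 6. Conclusion

Whether the rate $m^{-2/n}$ is a defect of the nearest neighbor algorithm or a limit on all algorithms depends on the presence of rare labels. With a fixed number of classes, none of them rare, all available smoothness can be used. Vanishing posteriors and large label spaces restrict that use, and in the extreme they make the Euclidean nearest neighbor rule optimal.

Several questions remain. We have not removed the logarithmic factor when $d\ge1$, $s>2$ and $k$ grows. Our samplers do not adapt to unknown smoothness. The lower bounds concern a prescribed test point, and the error averaged over test points may be smaller, particularly in Theorem 2.

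## APPENDIX A

### Lemmas

The construction combines barycentric interpolation of labels (cf. [2]), multiplicative bias correction (cf. [6]), expansion about a pilot estimate with truncated multiscale products (cf. [9, 11]), and the use of bounded estimates as coin probabilities (cf. [7]).

Write $D=n+d$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $m$, $k$, the problem and the label $y$. A *scale* is a number $t=2^{-j}$ with integer $j\ge0$, and $\|g\|_t=\sup_{|\mathbf x|\le t}|g(\mathbf x)|$.

*Stencils.* Let $q$ be the dimension of the space of polynomials on $\mathbb R^n$ of degree at most $\max(r,1)$. Choose disjoint closed balls $B_1,\dots,B_q$ in the unit ball with the following properties. For any points $\mathbf x^i\in B_i$, interpolation by these polynomials is uniquely solvable, and the simplex with vertices $\mathbf x^1,\dots,\mathbf x^{n+1}$ contains the origin in its interior. Small balls about a generic configuration with the second property will do.

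A *stencil at scale $t$* is a list of $q$ examples with $\mathbf X^i\in tB_i$. By compactness its Lagrange polynomials satisfy $\|\ell_i\|_t\lesssim1$. We form the $u$th stencil of a block of examples from the $u$th example to fall in each ball. Given the feature vectors, its labels are therefore independent with densities $p(\cdot\mid\mathbf X^i)$. By C1 and Chernoff's bound there is $c_0>0$ such that, for a block of size $m'$,

$$\mathbb P\{\text{fewer than }\lceil c_0m't^n\rceil\text{ stencils at scale }t\}\le q\,e^{-c_0m't^n/4}.\tag{5}$$

*Candidates.* Given a stencil at scale $\rho$, let $w_1,\dots,w_{n+1}$ be the barycentric coordinates of the origin. Its *candidate* $Y$ equals $L^i$ with probability $w_i$. Define

$$\mathfrak Ag=\sum_iw_ig(\mathbf X^i),\qquad\mathfrak Bg=g(\mathbf 0)-\mathfrak Ag.$$

Given the feature vectors, $Y$ has density $\pi(y)=\mathfrak Ap(y\mid\cdot)$. Since $\mathfrak B$ annihilates affine functions,

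$$|p_*-\pi|\lesssim\rho^{\min(s,2)},\qquad|\mathfrak Bg|\lesssim\rho^2\|\nabla^2g\|_\rho.\tag{6}$$

*Local estimates.* In Lemmas 1–4, $s>2$ and $y$ is fixed. For $d\ge1$, divide $\mathbb L$ into cubical *cells* of side $t$. Let $\Pi_t(y,y')$ be the kernel of the orthogonal projection in $L^2(\lambda)$ onto the functions that are polynomials of degree at most $r$ on each cell. For $d=0$, let $\mathbb L$ be the only cell and $\Pi_t(y,y')=C\,1\{y=y'\}$. In both cases $\Pi_t$ vanishes unless its arguments share a cell, is $O(t^{-d})$, and integrates to one in either argument.

From $\nu$ stencils at scale $t$ we form the polynomial

$$\hat p(\mathbf x)=\frac1\nu\sum_{\text{stencils}}\ \sum_{i=1}^q\ell_i(\mathbf x)\Pi_t(y,L^i).\tag{7}$$

Its *Poisson version* uses a Poisson number, with mean $\nu$, of independent identically distributed stencils. It replaces each inner sum by $q$ times one uniformly chosen term.

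Call a random polynomial $\hat p$ of degree at most $r$ *accurate at scale $t$* if

$$\|\mathbb E\hat p-p(y\mid\cdot)\|_t\lesssim t^s,\qquad\|\nabla^2(\mathbb E\hat p-p(y\mid\cdot))\|_t\lesssim t^{s-2}.$$

We shall use the fact that $\|\nabla^2g\|_t\lesssim t^{-2}\|g\|_t$ for polynomials $g$ of this degree.

**Lemma 1.** *The estimate (7), given the feature vectors, is accurate at scale $t$. So is its Poisson version, unconditionally. If $\mu=\nu t^d$ and $Z$ is the number of labels used that lie in the cell of $y$, then $\|\hat p\|_t\lesssim Z/\mu$ and $\mathbb EZ\lesssim\mu$.*

**Proof.** The conditional mean of one inner sum is obtained from $p$ by interpolating in $\mathbf x$ and projecting in the label. On the cell of $y$, this operation reproduces the Taylor polynomial of degree $r$ of $p$ at $(\mathbf 0,y)$. On the product of that cell and the ball of radius $t$, the remainder is $O(t^s)$ and its second $\mathbf x$-derivatives are $O(t^{s-2})$. The image of the remainder is a polynomial in $\mathbf x$ of size $O(t^s)$. This proves accuracy for each stencil, and hence for averages. The other claims follow from the bounds on $\ell_i$, $\Pi_t$ and $p$. □

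**Lemma 2.** *Suppose $W\ge1$, $\mu W\gtrsim1$ and $\mu W\log(eW)\gtrsim\log(1/t)$. For a large constant $K$, replace either estimate of Lemma 1 by zero when $Z>K\mu W$. The result is accurate at scale $t$ and always satisfies $\|\hat p\|_t\lesssim W$.*

**Proof.** The variable $Z$ is Poisson or a sum of independent indicators. Hence $\mathbb E[Z;Z>v]\le\mathbb EZ\cdot\mathbb P\{Z>v-1\}$ and $\mathbb P\{Z\ge v\}\le(e\,\mathbb EZ/v)^v$. For large $K$, the replacement therefore changes the mean by a polynomial whose norm is at most a constant times

$$\mathbb P\{Z\ge K\mu W/2\}\le(eW)^{-K\mu W/2}\le t^s.\qquad\square$$

Put $J=\lceil4Ds\rceil$.

**Lemma 3.** *Under C1–C3, a block of $m'$ examples yields a pilot estimate $\tilde p\in[p_{\min},M]$ with $\mathbb E|\tilde p-p_*(y)|^{J+1}\lesssim(m')^{-s}$.*

**Proof.** Use (7) at $\mathbf x=\mathbf 0$ with $t\asymp(m')^{-1/(2D)}$ and $\nu=\lceil c_0m't^n\rceil$, clipped to $[p_{\min},M]$. If there are too few stencils, an event controlled by (5), put $\tilde p=1$. Before clipping, the conditional bias is $O(t^s)$. The summands are conditionally independent and $O(1/\mu)$, with total variance $O(1/\mu)$, where $\mu\asymp\sqrt{m'}$. By Bernstein's inequality, each fixed moment norm of the error is $O((m')^{-1/(4D)})$. □

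The next lemma estimates the factor that converts $\pi$ into $p_*$.

**Lemma 4.** *Assume C2 and C3, and fix the feature vectors of a candidate stencil at scale $\rho$. Let $\tau\ge\rho$ be a scale. Let $W\ge1$ be a nonincreasing function on $(0,1]$ with $W(t)W(t')\le W(tt')$. Suppose that the following are given and independent:*

- *a pilot $\tilde p\in[p_{\min},M]$ with $\mathbb E|\tilde p-p_*(y)|^{J+1}\lesssim\rho^s$;*
- *$J+1$ families $(\hat p^{\,i}_t)_{t\ge\tau}$, $0\le i\le J$, in which $\hat p^{\,i}_t$ is accurate at scale $t$ and $\|\hat p^{\,i}_t\|_t\lesssim W(t)$.*

*Then a statistic $F(y)$ computed from them satisfies*

$$|F(y)|\lesssim\rho^2\tau^{-2}W(\tau),\qquad|\pi(y)(1+\mathbb EF(y))-p_*(y)|\lesssim\rho^2\tau^{s-2}.$$

**Proof.** Write $\tau=2^{-I}$. For $0\le j\le I$ and $1\le i\le J$, define increments by

$$\xi_0+\dots+\xi_j=\mathfrak B\hat p^{\,0}_{2^{-j}},\qquad\eta^i_0+\dots+\eta^i_j=1-\mathfrak A\hat p^{\,i}_{2^{-j}}/\tilde p.$$

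Set

$$F(y)=\frac1{\tilde p}\sum_{i=0}^J\ \sum_{j_0+\dots+j_i\le I}\xi_{j_0}\eta^1_{j_1}\cdots\eta^i_{j_i}.\tag{8}$$

We have $|\xi_j|\lesssim\rho^24^jW(2^{-j})$ by (6), and $|\eta^i_j|\lesssim W(2^{-j})$. Each product in (8) is therefore $O(\rho^24^{j_0}W(\tau))$. Since $\sum_{j_0\le I}4^{j_0}(I-j_0+1)^J\lesssim4^I$, the first bound follows.

For the second, condition on $\tilde p$. The factors in each product are then independent. Denote their means by $\bar\xi_j$ and $\bar\eta^i_j$. Define one further term, with $j=I+1$, so that these sequences sum exactly to $p_*-\pi$ and $1-\pi/\tilde p$. Accuracy and (6) give, for $0\le j\le I+1$,

$$|\bar\xi_j|\lesssim\rho^22^{-j(s-2)},\qquad|\bar\eta^i_j|\lesssim2^{-js}.$$

If all indices ran independently up to $I+1$, the sum (8), formed with these means, would equal

$$\frac{p_*-\pi}{\tilde p}\sum_{i=0}^J\Big(1-\frac\pi{\tilde p}\Big)^i=\frac{p_*-\pi}{\pi}\Big[1-\Big(1-\frac\pi{\tilde p}\Big)^{J+1}\Big].$$

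By (6) and the hypothesis on the pilot, the expectation of this is $(p_*-\pi)/\pi+O(\rho^{2+s})$. With $u=j_1+\dots+j_i$, the terms omitted from (8) for a given $i$ total at most a constant times

$$\rho^2\sum_{j_1,\dots,j_i}2^{-su}\sum_{j_0>I-u}2^{-j_0(s-2)}\lesssim\rho^2\tau^{s-2}\sum_{j_1,\dots,j_i}2^{-2u}\lesssim\rho^2\tau^{s-2}.\qquad\square$$

**Lemma 5.** *Let $Y$ have a density bounded by $M$, and let $|F|\le1/2$. Suppose that the measure $\mathbb E[1+F;Y\in dy]$ has a density uniformly within $\delta$ of $p_*$. Let $(Y',F')$ be an independent copy. Return $Y$ with probability $(1+F-F')/2$, and $Y'$ otherwise. The output has a density uniformly within $(1+M)\delta$ of $p_*$.*

**Proof.** Integration gives $|\mathbb EF|\le\delta$. By symmetry, the output law is $\mathbb E[1+F;Y\in dy]-\mathbb EF'\cdot\mathbb P\{Y\in dy\}$. □

## APPENDIX B

### Proof of the Main Theorem

**Step 1: One label.** We construct an output whose density is uniformly within $O(m^{-\gamma})$ of $p_*$, with $\gamma$ as in (3). We may assume that $m$ is large.

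Consider a fixed number of blocks of size $m'\asymp m$. Call a scale $t$ *full* if every block contains $\nu_t=\lceil c_0m't^n\rceil$ stencils at that scale. Let $\rho$ be the least scale, not below $m^{-1/n}$, such that all scales in $[\rho,1]$ are full. If there is none, declare failure. By (5), failure has probability $O(e^{-cm})$ and

$$\mathbb E[\rho^u;\text{no failure}]\lesssim m^{-u/n}\qquad\text{for each fixed }u>0.\tag{9}$$

If $s\le2$, use one block and return a candidate at scale $\rho$, or a uniform label on failure. Then (6) and (9) give the claim.

Let $s>2$. Divide half of the sample into $J+3$ blocks. One supplies the pilot of Lemma 3. The others define $\rho$, and we condition on their feature vectors. One of these supplies a candidate $Y$ at scale $\rho$, and the remaining $J+1$ supply the estimates (7) with $\nu=\nu_t$. Put

$$\kappa=\frac{2d}{n+2},\qquad W(t)=t^{-\kappa}.$$

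Let $\tau$ be the least scale with $\tau^{2+\kappa}\ge K_1\rho^2$, where $K_1\ge1$ is a constant to be chosen. If there is none, declare failure, which again has probability $O(e^{-cm})$. Clearly $\tau\ge\rho$.

If $d=0$, the estimates are already bounded. If $d\ge1$, the identity $D-\kappa=n(2+\kappa)/2$ gives, for $t\ge\tau$,

$$\nu_tt^dW(t)\gtrsim mt^{D-\kappa}\ge m\rho^n\ge1.$$

Since $\log W(t)=\kappa\log(1/t)$, Lemma 2 applies, with constants independent of $K_1$.

Lemma 4 now gives $F=F(Y)$ with $|F|\lesssim\rho^2\tau^{-2-\kappa}\le1/K_1$. Choose $K_1$ so that $|F|\le1/2$. On failure, let $Y$ be uniform and $F=0$. Conditionally, the candidate is independent of the function $F(\cdot)$, and $\rho^2\tau^{s-2}\lesssim\rho^{n\gamma}$. By Lemma 4 and (9), the hypothesis of Lemma 5 holds with $\delta\lesssim m^{-\gamma}$. The other half of the sample provides the independent copy.

**Step 2: Separate blocks.** Suppose $k$ independent outputs each have a density uniformly within $\delta$ of $p_*$. Their joint Kullback–Leibler divergence from $P_*^{\otimes k}$ is at most $k\delta^2/p_{\min}$. By Pinsker's inequality,

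$$\text{error}\lesssim\sqrt k\,\delta.\tag{10}$$

Applying Step 1 to $k$ blocks of size $\lfloor m/k\rfloor$ gives error $O(\sqrt k\,(k/m)^\gamma)$. This is $O(\varepsilon)$ if $d=0$, if $s\le2$, or if $k$ is fixed.

**Step 3: Shared blocks.** Let $d\ge1$ and $s>2$. We may assume that $m$ is large and $\varepsilon\le1$. Then $mh^{n+2s}\le1$, so $h$ and $H$ are at most a fixed negative power of $m$. Put $\Lambda=\log m$, choose scales $\rho\asymp\Lambda^2h$ and $\tau\asymp\Lambda^6H$, and define

$$\nu_t=\frac{mt^n}{\Lambda^4\max\{1,kt^d\}},\qquad W(t)=\max\Big\{1,\ \frac{\Lambda^5}{mt^D},\ \Lambda^5\Big(\frac ht\Big)^n\Big\}.$$

As a function of $\log(1/t)$, $\log W$ is convex and vanishes at zero. Hence $W(t)W(t')\le W(tt')$. For $t\ge\tau$ we have $\nu_tt^dW(t)\ge\Lambda\ge\log(1/t)$, so Lemma 2 applies. By the definition of $H$,

$$\rho^2\tau^{-2}W(\tau)\lesssim\Lambda^{-3}(h/H)^2\max\{1,1/(mH^D)\}\le\Lambda^{-3}.$$

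Divide half of the sample into $4k$ blocks. These provide $2k$ candidates at scale $\rho$, each with its own pilot. A candidate stencil is missing with probability $O(e^{-c\Lambda^2})$, in which case we take a uniform label and $F=0$.

Suppose first that every candidate has its own independent Poisson estimates, with mean $\nu_t$, for each $0\le i\le J$ and $t\ge\tau$. Lemmas 4 and 5 then give $k$ independent outputs. By (10), their error is

$$O(\sqrt k\,\rho^2\tau^{s-2})=O(\Lambda^{6s}\varepsilon).$$

We now realize this law with the remaining half of the sample. Divide it into one block for each pair $(i,t)$, of size at least $cm/\Lambda$, and imagine each block continued indefinitely. Its stencils are independent and identically distributed. Use them in order to form independent copies of the Poisson process of pairs $(\ell,L)$ that underlies the Poisson estimate.

A candidate needs only the points of this process whose labels lie in its own cell. Give the $v$th candidate in each cell the restriction of the $v$th copy to that cell. Restrictions of a Poisson process to disjoint sets are independent. Thus, given the candidates, their estimates have exactly the joint law assumed above.

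It remains to count the examples used. The number of candidates in a cell is binomial with mean at most $2Mkt^d$. It exceeds $v_t=\lceil\Lambda^2\max\{1,kt^d\}\rceil$ with probability at most $e^{-\Lambda^2}$. The first $v_t$ copies use a Poisson number of stencils, with mean at most $2mt^n/\Lambda^2$. By (5), the actual block supplies a constant multiple of $mt^n/\Lambda$ stencils. Since $mt^n\gtrsim\Lambda^6$, Chernoff's bound and a union bound show that all blocks suffice, except with probability $m^{O(1)}e^{-c\Lambda^2}$. This is negligible because $\varepsilon\ge m^{-s/n}$. The upper bounds are proved.

**Step 4: The lower bound $\min\{1,\sqrt k\,h^s\}$.** Fix a smooth $\chi$ supported in the unit ball, with $0\le\chi\le1$ and $\chi(\mathbf 0)=1$. Fix a smooth function $v$ of the label with $|v|\le1$, $\int v\,d\lambda=0$ and $\int v^2d\lambda>0$. Let $f$ be uniform on the unit ball. For $a\in(0,1)$, put

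$$p_\pm=1\pm\delta\,\chi(\mathbf x/(ah))\,v(y),\qquad\delta=\epsilon\min\{(ah)^s,k^{-1/2}\}.$$

Both problems lie in $\mathscr F_s^+$ if the constant $\epsilon$ is small. By Pinsker's inequality, the two reference samples are at total variation distance $O(a^{n/2}\sqrt k\,\delta)$.

The two target laws are at distance at least $c\sqrt k\,\delta$, with $c$ independent of $a$. To see this, convert each label $y$ into a random sign with mean $v(y)$, and put

$$T(z)=\tanh(z/\sqrt k).$$

Let $S$ be a sum of $k$ independent signs with common mean $u$, $|u|\le k^{-1/2}$, and let $S'$ omit one sign. Since $\mathbb E|S'|\le2\sqrt k$,

$$\frac{d}{du}\mathbb ET(S)=\frac k2\,\mathbb E[T(S'+1)-T(S'-1)]\gtrsim\sqrt k.$$

Integrating between $u=\pm\delta\int v^2d\lambda$ gives the claim.

A sampler cannot increase total variation distance. Hence $2\Delta\ge(c-O(a^{n/2}))\sqrt k\,\delta$, and a small constant $a$ gives the bound. This settles the cases $s\le2$, $d=0$ and bounded $m$.

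**Step 5: The remaining lower bound.** Let $s>2$ and $d\ge1$, and let $m$ be large. For a constant $a\le1/4$ to be chosen, let $t$ be the largest scale with $mt^{D+2}\le a^3h^2$. If $t<h$, then $H\lesssim h$ and Step 4 suffices. Otherwise $t\asymp H$ and

$$kt^d\le mt^D\le a^3.$$

Fix a nonzero smooth function $0\le\varphi\le1$ supported in the open unit cube, with integral $\bar\varphi$. Let $\varphi_Q$ be its rescaled copy on the cell $Q$ of side $t$. Define

$$\psi(\mathbf x)=\delta\,\chi(\mathbf x/t)\Big(1-\frac{|\mathbf x|^2}{a^2h^2}\Big),\qquad\delta=\epsilon\min\{a^2h^2t^{s-2},k^{-1/2}\}.$$

Mark cells by independent fair bits $\theta_Q\in\{0,1\}$, and put

$$g_\theta(\mathbf x,y)=V_n^{-1}\Big(1+\psi(\mathbf x)\sum_Q\theta_Q\varphi_Q(y)\Big),\qquad|\mathbf x|\le1.$$

The perturbation has amplitude at most $\delta t^2/(ah)^2\le\epsilon t^s$ and varies at scale $t$, so its Hölder norm is $O(\epsilon)$. For small $\epsilon$, the normalized $g_\theta$ is therefore the joint density of a problem in $\mathscr F_s^+$.

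For a list of $k$ labels, let $S$ be the sum of $2\theta_Q-1$ over the *distinct* cells that it occupies. We compare $\mathbb ET(S)$ for a sampler and for the target, averaging over $\theta$.

*The sampler.* Give the sampler $m$ randomly chosen points of a Poisson process with intensity $4mg_\theta$. There are enough points except with probability $e^{-m/4}$. Given the whole process, the bits $\theta_Q$ remain independent.

Let $Z_Q$ count the points with $|\mathbf X|<ah$ and label in $Q$. Since $\psi\le\delta$, and $\psi\le0$ outside that ball, the posterior log odds of $\theta_Q=1$ are

$$\sum_i\log\big(1+\psi(\mathbf X^i)\varphi_Q(L^i)\big)-\frac{4m\bar\varphi t^d}{V_n}\int\psi\ \le\ \delta Z_Q+\frac{4\delta mt^{D+2}}{a^2h^2}\ \le\ \delta(Z_Q+4a).$$

The posterior mean of $2\theta_Q-1$ is thus at most $\delta(Z_Q+4a)/2$.

Condition also on the sampler's randomization, so that the occupied cells are fixed. With fair signs, $T(S)$ would have mean zero. Raising the mean of one sign by $u$ raises the mean of $T(S)$ by at most $u/\sqrt k$, and lowering it cannot raise that mean. At most $k$ cells are occupied, and $\mathbb E\sum_QZ_Q\le8m(ah)^n\le8ak$. Every sampler, run on the original sample, therefore satisfies

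$$\mathbb ET(S)\le6a\sqrt k\,\delta+2e^{-m/4}.\tag{11}$$

*The target.* Let $\bar\theta$ be the fraction of marked cells. A draw from $P_*$ selects a uniform marked cell with probability $\omega=\delta\bar\varphi\bar\theta/(1+\delta\bar\varphi\bar\theta)$, and a uniform cell otherwise. For $k$ uniform draws, $\mathbb ET(S)=0$. Replace these by draws from $P_*$ one at a time.

At a given step, let $S'$ be the sum over the cells occupied by the other $k-1$ draws. A uniform marked cell is at least as likely as a uniform cell to add $+1$ to $S'$, and it never adds $-1$. A uniform cell adds $-1$ with probability at least $1-\bar\theta-kt^d$. The step therefore increases $\mathbb ET(S)$ by at least

$$\mathbb E\big[\omega\,(1-\bar\theta-a^3)_+\,\big(T(S')-T(S'-1)\big)\big].$$

Coupling with uniform draws gives $\mathbb E|S'|\le\sqrt k+2k\delta\le3\sqrt k$. Chebyshev's inequality gives $\mathbb P\{|\bar\theta-\frac12|>\frac16\}\le9t^d\le\frac14$. With probability at least $1/2$, then, $|S'|\le12\sqrt k$ and $\frac13\le\bar\theta\le\frac23$. Each step gains at least $c\delta/\sqrt k$, with $c$ independent of $a$. For the target, therefore,

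$$\mathbb ET(S)\ge c\sqrt k\,\delta.\tag{12}$$

Since $|T|\le1$, (11) and (12) give $2\Delta\ge(c-6a)\sqrt k\,\delta-2e^{-m/4}$. Take $a\le c/12$. As $\sqrt k\,\delta\asymp\min\{1,\varepsilon\}\ge m^{-s/n}$, the proof is complete. □

## APPENDIX C

### Proof of Theorem 2

It suffices to treat $k=1$. For fixed $k$, the upper bound follows by using $k$ blocks, and the lower bound by retaining one output.

*Upper bound.* The uncorrected candidate of Step 1 has error $O(m^{-2/n})$ by (6) and (9), which do not use C3.

For the other exponent, take $t\asymp m^{-1/(2s+D-2)}$. Let $\hat p(y)$ be (7) at $\mathbf x=\mathbf 0$ with $\nu=\lceil c_0mt^n\rceil$. By (5), a shortage of stencils has negligible probability. We have $\int\hat p\,d\lambda=1$. Draw the output from the normalized positive part of $\hat p$, which is at $L^1$-distance $2\int\hat p_-\,d\lambda$ from $\hat p$. Since the bias of $\hat p$ is $O(t^s)$, it suffices to show that $\mathbb E\hat p_-(y)\lesssim t^s$.

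Regard $p$ as a function on $\mathbb R^{n+d}$. By C2,

$$p(z+z')\le p(z+z')+p(z-z')\le2p(z)+O(|z'|^2).$$

Given the feature vectors, it follows that

$$\operatorname{Var}\hat p(y)\lesssim\frac{p_*(y)+t^2}{mt^D}\asymp t^{2s-2}(p_*(y)+t^2).$$

Apply $(u-v)_+\le u^2/(4v)$ with $u=\mathbb E\hat p-\hat p$ and $v=p_*+t^s$. This gives

$$\mathbb E\hat p_-\lesssim t^s+\frac{t^{2s-2}(p_*+t^2)}{p_*+t^s}\lesssim t^s.$$

*Lower bound.* Let $m$ be large and $f$ uniform on the unit ball. Let $t$ be the largest scale with $t^s\le m^{-\gamma_0}$, and put $\delta=\epsilon t^s$ for a small constant $\epsilon$. Then

$$m\delta^{n/2}\le\epsilon^{n/2},\qquad m\delta^2t^{D-2}\le\epsilon^2.\tag{13}$$

For $d\ge1$, let $Q$ range over the cells in the half cube $\{y_1\le1/2\}$, with $\varphi_Q$ as before. For $d=0$, use the single set $Q=\{1\}$ and its indicator $\varphi_Q$. Write $\omega=\int\varphi_Q\,d\lambda\asymp t^d$.

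Let $v$ be a fixed smooth probability density that vanishes on the half cube, or on class 1. Let $u$ be a smooth function with bounded derivatives, $0\le u\le1/2$, and $u(\mathbf x)=|\mathbf x|^2$ for $|\mathbf x|\le1/2$. For $\theta_Q\in\{0,1,2\}$, define

$$p_\theta=u(\mathbf x)+(1-u(\mathbf x))v(y)+\delta\chi(\mathbf x/t)\sum_Q\theta_Q\big(\varphi_Q(y)-\omega v(y)\big).$$

The total coefficient of $v$ is at least $1/4$. These problems lie in $\mathscr F_s$ when $M$ is large, and $P_*(Q)=\theta_Q\delta\omega$.

Fix $Q$ and all other coordinates of $\theta$. Denote the three resulting posteriors by $p_0,p_1,p_2$, and the corresponding probabilities by $\mathbb P_0,\mathbb P_1,\mathbb P_2$. Write $p_0=p_1(1-\psi)$ and $p_2=p_1(1+\psi)$. The function $\psi$ vanishes for $|\mathbf x|>t$. It satisfies $0\le\psi\le\delta/(|\mathbf x|^2+\delta)$ for $y\in Q$, and $|\psi|\le4\delta\omega$ otherwise.

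Let $\psi_i=\psi(\mathbf X^i,L^i)$, and let $E$ be the event that the output lies in $Q$. Since $\prod(1-\psi_i^2)\ge1-\sum\psi_i^2$, the Cauchy–Schwarz inequality gives

$$\mathbb P_1(E)\le2\sqrt{\mathbb P_0(E)\,\mathbb P_2(E)}+\mathbb P_1\Big\{\sum\psi_i^2>\tfrac34\Big\}.\tag{14}$$

We claim that the last probability is at most $\delta\omega/2$. First,

$$\mathbb E_1\sum\psi_i^2\lesssim mt^d\int_{|\mathbf x|\le t}\frac{\delta^2}{|\mathbf x|^2+\delta}\,d\mathbf x.$$

The right side is $O(m\delta^2t^{D-2})$ for $n\ge3$, and $O(m\delta^{1+n/2}\log(1/\delta))$ for $n\le2$. By (13), the expectation is at most $1/8$ for small $\epsilon$.

Put $\Lambda=\log m$, and call an example *close* if its label lies in $Q$ and $|\mathbf X|^2\le\delta\Lambda$. Consider three events.

1. Some close example has $|\mathbf X|^2\le\delta$. This has probability $O(m\delta^{n/2}\delta\omega)$, which is at most $\delta\omega/4$ by (13).
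2. There are at least two close examples. This has probability $O((\Lambda^{1+n/2}\delta\omega)^2)=o(\delta\omega)$.
3. The examples that are not close contribute more than $1/2$ to $\sum\psi_i^2$. Each contributes at most $\Lambda^{-2}$, so this has probability at most $\exp\{\Lambda^2((e-1)/8-1/2)\}=o(\delta\omega)$.

Outside these events $\sum\psi_i^2\le\frac14+\frac12$, which proves the claim.

If $|\mathbb P_j(E)-j\delta\omega|\le\delta\omega/100$ for $j=0,1,2$, then (14) would give $0.99\le2\sqrt{0.0201}+0.5$, which is false. Hence, averaged over uniform $\theta$, the error on each $Q$ is at least $\delta\omega/300$. There are $\asymp t^{-d}$ disjoint sets $Q$, so $\Delta\gtrsim\delta\asymp m^{-\gamma_0}$. □

### Proof of Theorem 3

*Upper bound.* Let $\mathbf X'=\mathbf x_m+\mathbf Z$ be the nearest neighbor, and put $\varrho=|A\mathbf Z|$. Discard the exponentially unlikely event that $\varrho$ exceeds a small constant. Since $|\det A|=1$, the variable $mV_nf(\mathbf 0)\varrho^n$ converges with all moments to a standard exponential variable. Thus $\mathbb E\varrho^2\sim\sigma_m^2$ and $\mathbb E\varrho^3=O(m^{-3/n})$.

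Given $\varrho$, the direction $A\mathbf Z/\varrho$ has a density on the unit sphere proportional to $1+\mathbf Z\cdot\nabla\log f(\mathbf 0)+o(\varrho)$. Consequently,

$$\mathbb E\mathbf Z\mathbf Z^T=\Sigma_m+o(\sigma_m^2),\qquad\mathbb E\mathbf Z=\Sigma_m\nabla\log f(\mathbf 0)+o(\sigma_m^2).$$

The choice of $\mathbf x_m$ makes $\mathbb E\mathbf X'=o(\sigma_m^2)$. By Taylor's theorem, uniformly over $\mathscr G$, the error is

$$\tfrac12\sum_l|\mathbb EP_l(\mathbf X')-P_l(\mathbf 0)|=\tfrac14\sum_l\big|\operatorname{tr}\big(\Sigma_m\nabla^2P_l(\mathbf 0)\big)\big|+o(\sigma_m^2).$$

The first-order condition for maximizing $\log\det$ over the unit ball of $\|\cdot\|_*$ gives $|\operatorname{tr}(G^{-1}G')|\le n\|G'\|_*$ for every symmetric $G'$. Since $\Sigma_m=n^{-1}\sigma_m^2\sqrt[n]{\det G}\,G^{-1}$, the upper bound follows.

*Lower bound.* Choose a smooth $u$ with bounded derivatives and values in $[0,1/2]$. Let it equal $\frac14\mathbf x^TG\mathbf x$ near the origin, and be bounded away from zero outside each neighborhood of the origin.

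Take $2C$ classes arranged in $C$ pairs. In each pair, declare one class *bad* by an independent toss of a fair coin. Give it posterior probability $u(\mathbf x)/C$, and give its partner $(1-u(\mathbf x))/C$. Then $\sum_l\|\nabla^2P_l(\mathbf 0)\|_*=\|G\|_*\le1$, so these problems lie in $\mathscr G$ for large $M$. Bad classes have probability zero under $P_*$.

The pairs to which the $m$ labels belong are uniform, and independent of the features and the coins. They are distinct with probability at least $1-m^2/C$. In that event, given the data:

- the class $L^i$ is bad with probability $u(\mathbf X^i)$;
- its partner is bad with probability $1-u(\mathbf X^i)$;
- any other class is bad with probability $1/2$.

Every sampler therefore returns a bad class with average probability at least $(1-m^2/C)\,\mathbb E\min_iu(\mathbf X^i)$. Letting $C\to\infty$, and using the nearest neighbor moments above, we obtain

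$$\Delta(m,1;\mathscr G)\ge\mathbb E\min_iu(\mathbf X^i)=\big(\tfrac14+o(1)\big)\sqrt[n]{\det G}\;\sigma_m^2.\qquad\square$$
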